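# Well-posedness of the shooting algorithm for boundary arcs of state constraints of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known well-posedness theorem for shooting with several state constraints requires finitely many junction points, all nontangential. In effect, this excludes boundary arcs of order greater than two. We construct a smooth finite-dimensional shooting mapping for boundary arcs of any order. We assume a continuous control, linear independence of the active constraints, the strong Legendre-Clebsch condition, reducible touch points, distinct junction times and finitely many boundary arcs. Each end of a boundary arc may be an isolated junction with contact of finite order, or a nondegenerate, asymptotically geometric accumulation of touch points. If the second variation is nondegenerate, the Jacobian is injective. The Gauss-Newton method then converges locally quadratically, up to an error that is exponentially small in the number of touch points retained. If all accumulations are of a "principal" type, the Jacobian is square, and nondegeneracy is necessary and sufficient for its invertibility. The principal type exists for every order $q\ge3$ and is the only type for $q=3$.

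**Keywords:** optimal control, state constraints, shooting algorithm, chattering, total positivity.

## 1. Introduction

Shooting methods for state-constrained problems rest on the alternative optimality system of Bryson, Denham and Dreyfus (1963) and Maurer (1979). On a boundary arc, a constraint of order $q$ is replaced by its $q$th time derivative, and the junction times become unknowns. The method is well-posed when the resulting equations have an invertible Jacobian. This property underlies the sensitivity analysis of Malanowski and Maurer (1998, 2001).

For several constraints, the reference result is Theorem 4 of Bonnans and Hermant (2009c), called BH below. It assumes a second-order sufficient condition and finitely many junction points, all nontangential. For $q\ge3$ the nontangential condition typically fails at the ends of a boundary arc, and the classical Jacobian is then singular (Bonnans and Hermant, 2007, 2009b). Remark 3 of BH records the common belief that such arcs are ill-posed.

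Finiteness may fail too. Robbins (1980) found that a third-order boundary arc can be reached through a geometric sequence of touch points; see also Dikusar and Milyutin (1989) and Milyutin (2000). For a class of such problems, Borisov, Gael and Zelikin (2012) constructed a Lagrangian manifold of chattering extremals by blowing up the accumulation point. Recent numerical methods still work with finitely many arcs. Trélat and Mortari (2026) build the order of contact into a multiple-arc discretization, and Karamzin et al. (2026) compute time-optimal extremals with a prescribed number of contacts.

We extend the invertibility theorem of BH in three ways, under hypotheses (H1)-(H3) below.

- Isolated junctions may be tangential of any finite order.
- Boundary arcs of any order $q\ge3$ may be entered or left through infinitely many touch points, provided the accumulation is nondegenerate and asymptotically geometric.
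- The second-order sufficient condition is weakened to nondegeneracy of the second variation. This is also necessary when the chattering junctions, if any, are principal.

When there are finitely many junctions, all nontangential, our shooting mapping is the one of BH.

Several tools are borrowed. The blown-up return map follows Zelikin and Borisov (1994) and Borisov, Gael and Zelikin (2012), and its stable manifold is obtained as in Irwin (1970). Its spectrum is located by techniques from cardinal spline theory (Micchelli, 1976; de Boor and Schoenberg, 1976), with a parity argument familiar from cyclic feedback systems (Mallet-Paret and Smith, 1990). The link between the Jacobian and a tangent quadratic problem follows BH. Overdetermined shooting was used for singular arcs by Aronna, Bonnans and Martinon (2013).

Section 2 states the hypotheses. Section 3 describes a chattering junction by finitely many parameters. The shooting mapping is defined in Section 4, and the main theorem is proved in Section 5. Section 6 applies it to the stability of boundary arcs of high order.

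**Notation.** Costates are row vectors. One-sided limits are written $x_t^\pm$, and $[x_t]:=x_t^+-x_t^-$. For a real vector $x$, $S^-(x)$ is the number of sign changes once the zero entries are deleted. $S^+(x)$ is the largest number of sign changes obtainable by giving signs to the zero entries.

## 2. Extremals and the alternative optimality system

### 2.1. Statement

Consider the problem

$$\min\int_0^T\ell(u_t,y_t)\,dt+\phi(y_T);\qquad \dot y_t=f(u_t,y_t),\quad y_0=y^0;\qquad g_i(y_t)\le0,\quad 1\le i\le r,\tag{1}$$

with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^n$, data of class $C^\infty$, and $f$ Lipschitz. Constraint $i$ has finite order $q_i$. That is, its total time derivatives $g_i^{(j)}(y)$ do not depend on $u$ for $j<q_i$, while $G_i(u,y):=g_i^{(q_i)}(u,y)$ does. Set $H:=\ell+pf$.

An *extremal* is a feasible pair $(\bar u,\bar y)$, with a costate $\bar p$ of bounded variation and nonnegative measures $d\bar\eta_i$ carried by $\{t:g_i(\bar y_t)=0\}$, such that

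$$-d\bar p=H_y\,dt+\sum_i g_i'(\bar y)\,d\bar\eta_i,\qquad \bar p_T=\phi'(\bar y_T),\qquad H_u=0 .$$

We fix an extremal and make the following assumptions.

**(H1)** The control $\bar u$ is continuous, and $H_{uu}(\bar u_t,\bar y_t,\bar p_t^\pm)\ge\alpha_0\mathrm{Id}$ for some $\alpha_0>0$. At each time, the gradients $G_{i,u}$ of the active constraints are linearly independent. No constraint is active at $0$ or $T$.

**(H2)** The contact set of each constraint consists of finitely many disjoint compact intervals of positive length (*boundary arcs*) and of isolated points (*touch points*). The touch points accumulate at most at the ends of these arcs. Touch points and ends of boundary arcs are called *junctions*, and no junction is shared by two constraints. Touch points of constraints of order $q_i\geq2$ are reducible: $g_i^{(2)}(\bar u_\tau,\bar y_\tau)<0$.

**(H3)** Each end $\tau$ of a boundary arc of constraint $i$ is of one of the following two kinds.

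(a) *Isolated junction.* It is not a limit of touch points, and some one-sided derivative of $g_i(\bar y_t)$ at $\tau$ is nonzero. We let $k_\tau$ be the lowest order of such a derivative.

(b) *Chattering junction.* We have $q_i\ge3$, and the successive touch points $t_k\to\tau$ satisfy $(t_{k+1}-\tau)/(t_k-\tau)\to\kappa_\tau\in(0,1)$. Moreover, the derivative of order $2q_i$ of $g_i(\bar y_t)$, taken between the $t_k$, does not tend to $0$ as $t\to\tau$.

By (H1), multipliers of first-order constraints have no atoms (BH, Theorem 2(ii)). As in BH, we disregard the touch points of these constraints throughout. The open intervals between junctions are called *arcs*. The trajectory is smooth on each arc, as recalled below.

In case (a), continuity of $\bar u$ gives $k_\tau\ge q_i+1$. The nontangential condition of BH is $k_\tau=q_i+1$. For analytic data, $k_\tau$ is automatically finite.

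### 2.2. Alternative multipliers

For a boundary arc $[\tau_1,\tau_2]$ of constraint $i$, for $1\le j\le q_i$ and $t\in[\tau_1,\tau_2)$, set

$$\eta_t^{i,j}:=\int_{(t,\tau_2]}\frac{(s-t)^{j-1}}{(j-1)!}\,d\bar\eta_{i,s},\qquad \nu^j_{\tau_1}:=\int_{[\tau_1,\tau_2]}\frac{(s-\tau_1)^{j-1}}{(j-1)!}\,d\bar\eta_{i,s}.$$

Let $\eta^{i,j}=0$ off the boundary arcs, and let $\nu_\tau:=[\bar\eta_{i,\tau}]$ at a touch point. Define

$$\bar\eta_i^q:=\eta^{i,q_i},\qquad \bar p^q:=\bar p-\sum_{i,j}\eta^{i,j}g_{i,y}^{(j-1)}(\bar y),\qquad H^q:=\ell+pf+\eta G.\tag{2}$$

We have the identities

$$g_{i,y}^{(j)}=f^\top g_{i,yy}^{(j-1)}+g_{i,y}^{(j-1)}f_y\quad(j\le q_i),\qquad G_{i,u}=g_{i,y}^{(q_i-1)}f_u.\tag{3}$$

They give Maurer's system along $(\bar u,\bar y,\bar p^q,\bar\eta^q)$. On each arc, $H_u^q=0$, $H^q_{uu}=H_{uu}$ and $-\dot{\bar p}^q=H_y^q$. The costate $\bar p^q$ is continuous at exit points, and

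$$[\bar p^q_\tau]=-\sum_{j=1}^{q_i}\nu_\tau^jg_{i,y}^{(j-1)}\ \text{ at an entry point},\qquad [\bar p^q_\tau]=-\nu_\tau g_i'\ \text{ at a touch point}.$$

The multiplier $\bar\eta_i^q$ is continuous, except at the entry points of constraint $i$, where it jumps by $\nu_\tau^{q_i}$.

Write $w=(y,p)$ and $\bar w=(\bar y,\bar p^q)$. Let $I$ be the set of constraints active on an arc. By (H1), the equations $H^q_u=0$, $G_I=0$, with $\eta_i=0$ for $i\notin I$, locally define smooth functions $u(w)$ and $\eta(w)$. The dynamics becomes

$$\dot w=F^I(w):=(f,-H_y^q).$$

This is the Hamiltonian field of $h^I(w):=H^q(u(w),y,p,\eta(w))$.

### 2.3. Derivatives of a constraint along an arc

Fix a constraint $i\notin I$ and a point where $G_{i,u}$ and the rows of $G_{I,u}$ are independent. We drop the index $i$ and set

$$d:=2q,\qquad\gamma_0:=g,\qquad\gamma_{j+1}:=\gamma_j'F^I,\qquad Y_j:=(\gamma_{j,p},-\gamma_{j,y}).$$

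For $j<q$ we have $\gamma_j=g^{(j)}(y)$, so the costate jumps are combinations of $Y_0,\dots,Y_{q-1}$.

**Lemma 1.** *There is a smooth function $a>0$ such that*

$$\gamma_k'Y_j=0\quad(j+k\le d-2),\qquad \gamma_{d-1-j}'Y_j=(-1)^{q-1-j}a\quad(0\le j\le d-1).$$

*Proof.* The quantity $\gamma_k'Y_j$ is the Poisson bracket $\{\gamma_k,\gamma_j\}$. Suppose that all brackets with $j+k=l$ vanish identically. By the Jacobi identity, $\{\gamma_{k+1},\gamma_j\}=-\{\gamma_k,\gamma_{j+1}\}$, so the brackets of level $l+1$ alternate in sign. If $l+1\le d-2$, one of them has both indices below $q$. It vanishes, since both functions depend on $y$ only. Induction gives the first claim, and alternation at level $d-1$.

Differentiating the equations for $u(w)$ with respect to $p$ gives $\delta u=-Kf_u^\top\delta p^\top$. Here $K$ is positive semidefinite, with kernel the range of $G_{I,u}^\top$. Since $\gamma_q=G_i(u(w),y)$, (3) gives $a:=\gamma_q'Y_{q-1}=G_{i,u}KG_{i,u}^\top>0$. ∎

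We will use three consequences.

**(C1)** A combination of $Y_0,\dots,Y_{q-1}$ annihilated by $\gamma_q',\dots,\gamma_{d-1}'$ has zero coefficients, since the corresponding matrix is triangular and invertible.

**(C2)** If $q\ge2$, a jump $w\mapsto w+\nu Y_0$ changes $H^q$ by a function of $y$ only. It therefore preserves $u$, $\eta$ and $a$. It also preserves $\gamma_0,\dots,\gamma_{d-2}$, and it changes $\gamma_{d-1}$ by $(-1)^{q-1}a\nu$.

**(C3)** The differentials of $\gamma_0,\dots,\gamma_{d-1}$ are independent. Complete $\gamma_0,\dots,\gamma_{d-2}$ by functions $\xi\in\mathbb R^{2n-d}$ to a full set of first integrals of $Y_0$. Then $\mathbf x:=(\gamma_0,\dots,\gamma_{d-1})$ and $\xi$ form a chart. With $x_t:=g(y_t)$, the dynamics reads

$$x^{(d)}=\Phi(\mathbf x,\xi),\qquad\dot\xi=\Psi(\mathbf x,\xi),\qquad\mathbf x=(x,\dots,x^{(d-1)}).\tag{4}$$

A jump along $Y_0$ affects only $x^{(d-1)}$.

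## 3. Chattering junctions

In this section $q\ge3$. We use four classical facts.

**(F1)** (Budan-Fourier.) A polynomial $P$ of exact degree $l$ has at most $S^-(P,\dots,P^{(l)})(s_1)-S^+(P,\dots,P^{(l)})(s_2)$ zeros in $(s_1,s_2)$. See de Boor and Schoenberg (1976).

**(F2)** The minors of the Pascal matrix $\big(\binom ji\big)_{i,j\ge0}$ are nonnegative. They are positive if no row index exceeds the corresponding column index (Gessel and Viennot, 1985).

**(F3)** A nonsingular matrix with positive entries and nonnegative minors is *oscillatory*: one of its powers has only positive minors.

**(F4)** Let a $k$-dimensional subspace have a basis whose $k\times k$ minors are all positive. Then its nonzero vectors satisfy $S^+\le k-1$, and the nonzero vectors orthogonal to it satisfy $S^-\ge k$.

For (F3) and (F4), see Gantmacher and Krein (2002).

### 3.1. Self-similar profiles

Write $\langle P\rangle_s:=(P'(s),\dots,P^{(d-2)}(s))$. If $P$ has degree at most $d-1$ and vanishes at $s$ and $s+L$, Taylor's formula gives

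$$\langle P\rangle_{s+L}=-\Delta_L^{-1}A\Delta_L\langle P\rangle_s,\qquad \Delta_L:=\operatorname{diag}\Big(\frac{L^j}{j!}\Big),\qquad A_{ij}:=\binom{d-1}{i}-\binom ji,\tag{5}$$

where $1\le i,j\le d-2$. The minor of $A$ with rows $\mathcal I$ and columns $\mathcal I'$ equals the Pascal minor with rows $\{0\}\cup\mathcal I$ and columns $\mathcal I'\cup\{d-1\}$. To see this, subtract the last column from the others. By (F2) and (F3), $A$ is oscillatory, and so are its positive diagonal rescalings.

For $\kappa\in[0,1]$, let $P_\kappa$ be the polynomial satisfying

$$P^{(d)}=1,\qquad P(0)=P(1)=0,\qquad\langle P\rangle_0=D_\kappa\langle P\rangle_1,\qquad D_\kappa:=\operatorname{diag}(\kappa^{d-j}).$$

The principal minors of $D_\kappa A$ are nonnegative, so $\det(\mathrm{Id}+D_\kappa A)\ge1$. By (5), $P_\kappa$ exists, is unique, and depends rationally on $\kappa$.

For $0<\kappa<1$, define

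$$X(s):=(1-\kappa)^dP_\kappa\Big(\frac{s-\kappa}{1-\kappa}\Big)\ \text{ on }[\kappa,1],\qquad X(\kappa s)=\kappa^dX(s)\ \text{ for }s>0 .$$

Then $X$ is of class $C^{d-2}$, vanishes at the *knots* $\kappa^k$, $k\in\mathbb Z$, and satisfies $X^{(d)}=1$ between them. Set $\alpha^\pm:=X^{(d-1)}(1^\pm)$.

**Definition 1.** We call $\kappa$ a *ratio* of order $q$ if $X'(1)=0$. Then $X$ is its *profile*, and its *index* is

$$V:=S^-(X''(1),\dots,X^{(d-2)}(1)).$$

The ratio is *principal* if $V=q-3$.

**Lemma 2.** *(i) There are finitely many ratios. For each of them, $\alpha^+<0<\alpha^-$ and $X^{(d-2)}(1)>0$. Both $X''(1)$ and the values of $X$ between the knots are nonzero, with sign $(-1)^V$.*

*(ii) A principal ratio exists for every $q\ge3$.*

*(iii) For $q=3$ there is exactly one ratio. It is given by $\kappa+1/\kappa=1+\sqrt6$, that is, $\kappa\approx0.3195$.*

*Proof.* (i) We have $P_0=(s^d-s^{d-1})/d!$, so the rational function $P_\kappa'(1)$ is not identically zero. This gives finiteness.

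Let $\kappa\in(0,1)$. Put $l=2$ if $\kappa$ is a ratio, and $l=1$ otherwise. Let $J:=(X^{(l)},\dots,X^{(d-2)})(1)$, and let $Z$ be the number of zeros of $X$ in $(\kappa,1)$. The derivatives of $X$ have the same signs at $\kappa^+$ as at $1^+$. So (F1) gives

$$Z+l+S^+(J)\le Z+l+S^+(J,\alpha^-,1)\le S^-(J,\alpha^+,1)\le S^-(J)+2.$$

If $l=1$, then $X$ has opposite signs just after $\kappa$ and just before $1$, so $Z\ge1$. Hence $Z+l\geq2$ in both cases, and equality holds throughout.

In particular $S^+(J)=S^-(J)$, so the first and last entries of $J$ are nonzero. The last equality forces $\alpha^+<0<X^{(d-2)}(1)$, and the first then forces $\alpha^->0$. For a ratio, $Z=0$. This proves (i).

(ii) Let $U(\kappa):=S^-(\langle P_\kappa\rangle_1)$. Since $S^+(J)=S^-(J)$, the function $U$ is locally constant off the ratios. Near a ratio of index $V$, it takes values in $\{V,V+1\}$.

The entries of $\langle P_0\rangle_1$ are positive, so $U=0$ near $0$. Next, $P_1=(\mathcal B_d(s)-\mathcal B_d(0))/d!$, where $\mathcal B_d$ is the Bernoulli polynomial. The Bernoulli numbers of indices $2,4,\dots,d-2$ alternate in sign, so $U\ge q-2$ near $1$. Thus $U$ passes from $q-3$ to $q-2$ at some ratio, and there $V=q-3$.

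(iii) For a ratio we can write

$$720P_\kappa=s^3(s-1)^3+\beta_0s^2(1-s)^3+\beta_1s^3(1-s)^2.$$

The conditions on the derivatives of orders $2$, $4$ and $3$ give, respectively,

$$\beta_0=\kappa^4\beta_1,\qquad\beta_1(2+5\kappa^2+2\kappa^4)=3,\qquad\beta_1(1-3\kappa^3-3\kappa^4+\kappa^7)=1+\kappa^3.$$

Eliminating $\beta_1$ yields $(\kappa^2+\kappa+1)(\kappa^4-2\kappa^3-3\kappa^2-2\kappa+1)=0$. The stated value is the only root in $(0,1)$. ∎

### 3.2. The return map

Fix a ratio $\kappa$. The *data* of a function $x$ at a double zero $t$ are $t$ and $J:=(x'',\dots,x^{(d-2)})(t)$.

Given data close to those of $X$ at $1$, solve $x^{(d)}=1$ backwards from $t$. Choose $x^{(d-1)}(t^-)$ near $\alpha^-$ and $t^\sharp$ near $\kappa$ so that $x(t^\sharp)=x'(t^\sharp)=0$. The Jacobian of these two equations is triangular, with diagonal entries $(\kappa-1)^{d-1}/(d-1)!$ and $X''(\kappa)\neq0$. We obtain a smooth map

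$$\mathcal R(t,J):=\Big(t^\sharp/\kappa,\ \big(\kappa^{j-d}x^{(j)}(t^\sharp)\big)_{2\le j\le d-2}\Big),$$

which fixes the data of $X$ at $1$.

**Lemma 3.** *At this fixed point, $D\mathcal R$ has the simple eigenvalues $1$ and $1/\kappa$. It has $V$ further eigenvalues of modulus less than $1$, and $d-4-V$ of modulus greater than $1/\kappa$.*

*Proof.* A variation $(\sigma,\delta J)$ of the data induces a variation $\chi$ of $x$ at fixed time. On either side of $1$, $\chi$ is a polynomial of degree at most $d-1$, and

$$\chi(1)=0,\qquad\chi'(1)=-\sigma X''(1),\qquad\chi^{(j)}(1^\pm)=\delta J_j-\sigma X^{(j+1)}(1^\pm)\quad(2\le j\le d-2).$$

So $\langle\chi\rangle_{1^+}$ is a system of linear coordinates for $(\sigma,\delta J)$. Only its last entry differs from that of $\langle\chi\rangle_{1^-}$. The difference is $-\beta\chi'(1)$, where $\beta:=(\alpha^--\alpha^+)/X''(1)$ has sign $(-1)^V$.

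Let $E$ be the matrix whose only nonzero entry is a $1$ in position $(d-2,1)$. By (5), the inverse of $D\mathcal R$ in these coordinates is

$$M=-(\mathrm{Id}-\beta E)\,\tilde A,\qquad\tilde A:=\Delta_{1-\kappa}^{-1}A\Delta_{1-\kappa}D_\kappa .$$

Order its eigenvalues $\lambda_1,\dots,\lambda_{d-2}$ by decreasing modulus.

Let $k\geq 1$ have the parity of $V$. The $k$th compound matrix of $\mathrm{Id}-\beta E$ has unit diagonal, and its other entries are $0$ or $(-1)^k\beta>0$. Hence the $k$th compound of $-M$ dominates that of the oscillatory matrix $\tilde A$ entrywise, and is primitive.

By the Perron-Frobenius theorem, $|\lambda_k|>|\lambda_{k+1}|$ if $k<d-2$. Moreover, the dominant $k$-dimensional invariant subspaces of $M$ and $M^\top$ satisfy the hypothesis of (F4). Consequently, a real eigenvector of $M$ satisfies $S^+\le k-1$ if its eigenvalue is among the first $k$, and $S^-\ge k$ otherwise.

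Two eigenvectors are known.

- Translation gives $\chi=X'$, with eigenvalue $\kappa$. By Lemma 2, $S^-(\langle\chi\rangle_{1^+})=V+1$.
- Dilation gives $\chi=d\cdot X-sX'$, with eigenvalue $1$. The entries of $\langle\chi\rangle_{1^+}$ are negative multiples of the successive differences of the sequence $(d-j)!\,X^{(j)}(1^+)$, $1\le j\le d-1$. This sequence starts at $0$ and has $V+1$ sign changes. Hence $S^-(\langle\chi\rangle_{1^+})\ge V+1$.

Taking $k=V$ (if $V\ge1$) shows that $1$ is not among the first $V$ eigenvalues. Taking $k=V+2$ shows that $\kappa$ is among the first $V+2$. Since $\kappa<1$, we get $\lambda_{V+1}=1$ and $\lambda_{V+2}=\kappa$. The two strict gaps complete the proof. ∎

Now let $\tau$ be a chattering junction, and let $\bar w_*$ be the limit of $\bar w$ at $\tau$ from the side of the touch points. We use the chart (C3) near $\bar w_*$, and denote by $\bar\xi$ the coordinate $\xi$ of $\bar w_*$.

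We treat an exit, so that $t_k\downarrow\tau$. An entry is handled by reversing time. Since $d$ is even, this preserves the form of (4) and the sign of the jumps of $x^{(d-1)}$.

**Lemma 4.** *We have $\mathbf x(\bar w_*)=0$ and $\Phi(0,\bar\xi)\ne0$. The number $\kappa=\kappa_\tau$ is a ratio of order $q$. With $x_t=g(\bar y_t)$, the functions*

$$x_k(s):=\frac{x(\tau+(t_k-\tau)s)}{\Phi(0,\bar\xi)\,(t_k-\tau)^d}$$

*converge to its profile in $C^{d-2}_{\rm loc}(0,\infty)$.*

*Proof.* By (C2), $x$ is of class $C^{d-2}$ to the right of $\tau$. By Rolle's theorem, each $x^{(j)}$ with $j\le d-2$ vanishes in $[t_{k+d-1},t_k]$, and $x^{(d-2)}$ does so twice. Thus $x^{(d-1)}$ takes there both a nonnegative and a nonpositive value. It follows that $\mathbf x(\bar w_*)=0$. Then (H3)(b) gives $\Phi(0,\bar\xi)\neq0$.

Since the masses $\nu_{t_k}$ are nonnegative, (C2) shows that

$$\psi_t:=(-1)^{q-1}x_t^{(d-1)}+C(t-\tau)$$

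is nondecreasing for some $C>0$. Also $\psi_\tau^+=0$. For $t\le t_{k+d-1}$, compare with a point of $[t_{k+d-1},t_k]$ where $(-1)^{q-1}x^{(d-1)}\le0$. This gives $0\le\psi_t\le C(t_k-\tau)$. As $\kappa>0$, we obtain $x_t^{(j)}=O((t-\tau)^{d-j})$ for $j<d$.

So $(x_k)$ is relatively compact in $C^{d-2}_{\rm loc}$. Any limit $X$ has double zeros at all the $\kappa^l$, $l\in\mathbb Z$, and satisfies $X^{(d)}=1$ between them.

Consider $\tilde X(s):=X(s)-\kappa^{-d}X(\kappa s)$. It is of class $C^{d-2}$, is piecewise polynomial of degree at most $d-1$, and has double zeros at the knots. Suppose $\tilde X\not\equiv0$. By (5), it then vanishes identically on no interval between knots. For consecutive knots $s_1<s_2$, (F1) gives

$$S^-(\langle\tilde X\rangle_{s_2})+2\le S^-(\langle\tilde X\rangle_{s_1})+1 .$$

This cannot hold on infinitely many successive intervals. So $X$ is self-similar, and the uniqueness of $P_\kappa$ identifies it. ∎

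We call $\tau$ *principal* if $\kappa_\tau$ is principal, and write $V_\tau$ for its index.

Put $\Phi_0(\xi):=\Phi(0,\xi)$. Describe the data of (4) at a touch point by $c:=(t,\xi)$ and $\zeta:=(\rho,e)$, where

$$x^{(j)}(t)=\Phi_0(\xi)\,\rho^{d-j}\big(X^{(j)}(1)+e_j\big)\quad(2\le j\le d-2),\qquad e_2=0,\quad e\in\mathbb R^{d-4},\quad \rho>0.\tag{6}$$

On the arc ending at $t$, substitute $x(t+\rho(s-1))=\Phi_0(\xi)\rho^d\hat x(s)$. System (4) becomes $\hat x^{(d)}=\Phi/\Phi_0(\xi)$, $\hat\xi'=\rho\Psi$. It extends smoothly across $\rho=0$, where it reduces to $\hat x^{(d)}=1$, $\hat\xi'=0$.

The implicit function argument used for $\mathcal R$ now gives the data at the previous touch point, as a map

$$(c^\sharp,\rho^\sharp,e^\sharp)=\mathcal P(c,\rho,e).$$

It is of class $C^\infty$ near $(\bar c,0)$, where $\bar c:=(\tau,\bar\xi)$, and it has the form

$$c^\sharp=c+O(\rho),\qquad\rho^\sharp=\rho R(c,\zeta),\quad R(c,0)=\kappa,\qquad e^\sharp=\mathcal E(e)+O(\rho),\quad\mathcal E(0)=0.\tag{7}$$

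In the coordinates $(t,\rho,e)$, the map $\mathcal R$ is triangular and its last component is $\mathcal E$. By Lemma 3, $B:=\mathcal E'(0)$ is hyperbolic, with stable subspace of dimension $V$. We write $e=e^{\rm s}+e^{\rm u}$ for its splitting, which depends only on $q$ and $\kappa$.

By Lemma 4, the reference data at $t_k$ are defined for large $k$ and tend to $(\bar c,0)$, with $\rho_k\sim t_k-\tau$. The rescaled arcs tend to $X$ on $[\kappa,1]$. By local uniqueness in the implicit function theorem, these data eventually form an orbit of $\mathcal P$.

### 3.3. Parametrization of the tails

For $1\le N\le\infty$, $c\in\mathbb R^{1+2n-d}$ and $b\in\mathbb R^{V+1}$, consider the problem

$$(c_{k+1},\zeta_{k+1})=\mathcal P(c_k,\zeta_k)\quad(0\le k<N),\qquad(\rho_0,e_0^{\rm s})=b,\qquad c_N=c,\quad e_N^{\rm u}=0.\tag{8}$$

Fix $\vartheta\in(\kappa,1)$ larger than the moduli of the stable eigenvalues of $B$. For $N=\infty$, the last two conditions are replaced by $(c_k-c,\zeta_k)=O(\vartheta^k)$.

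**Lemma 5.** *On a neighborhood of $(\bar c,0)$ independent of $N$, problem (8) has a solution that is a $C^\infty$ function of $(c,b)$, with the following properties.*

*(i) The quantity $(c_k-c,\zeta_k)$ and each of its derivatives are $O(\vartheta^k)$, uniformly in $N$.*

*(ii) The values of $(c_0,\zeta_0)$ at depths $N$ and $\infty$ differ by $O(\vartheta^{N/2})$.*

*(iii) An orbit converging to $(\bar c,0)$ coincides, from any sufficiently large rank on, with the solution for $N=\infty$, $c=\bar c$ and some $b$.*

*Proof.* Take $(c_k-c,\zeta_k)_k$ as the unknown, with the norm $\sup_k\vartheta^{-k}|\cdot|$. Weight the equations in the same way. Since $\mathcal P(c,0)=(c,0)$, the equations define a $C^\infty$ map near the origin, and each of its derivatives is bounded independently of $N$.

By (7), the linearization at the origin is triangular. One solves it for $\rho$ and then $e^{\rm s}$ forwards, and for $e^{\rm u}$ and $c$ backwards. Each step involves only convergent geometric sums, so the inverse is bounded uniformly in $N$. The implicit function theorem gives existence, local uniqueness and (i).

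The same argument applies with $\sqrt\vartheta$ in place of $\vartheta$. In that norm, the infinite solution satisfies the problem of depth $N$ up to an error $O(\vartheta^{N/2})$ in the final conditions. This proves (ii).

For (iii), write $\zeta_{k+1}=\Lambda_k\zeta_k$, where $\Lambda_k$ tends to a hyperbolic matrix with stable spectral radius less than $\vartheta$. Use norms adapted to that matrix. If the unstable part of $\zeta_k$ exceeded the stable part for some large $k$, this would persist, and the unstable part would grow geometrically. This contradicts $\zeta_k\to0$. Hence the stable part dominates, and $|\zeta_{k+l}|\le C\vartheta^l|\zeta_k|$. Since also $|c_{k+1}-c_k|\le C|\zeta_k|$, the shifted orbit is small in the weighted norm. Local uniqueness applies. ∎

Let $c=(t_*,\xi)$, $\rho_0>0$ and $N=\infty$. Problem (8) then describes a solution of $\dot w=F^I(w)$, with jumps along $Y_0$ at touch points $t_k\to t_*$. This solution tends to the point $w_*(\xi)$ with coordinates $(0,\xi)$.

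We denote by $t_0(c,b)$ its outermost touch point, and by $W(c,b)$ the value of $w$ there, on the side of $t_*$. At finite depth $N$, we define $t_0(c,b)$ and $W(c,b)$ from $(c_0,\zeta_0)$ by the same formulas.

## 4. The shooting algorithm

### 4.1. Formulation

At each chattering junction $\tau$, choose a touch point $t_0$ so close to $\tau$ that Lemma 5(iii) applies from it. Call the closed interval between $\tau$ and $t_0$ a *box*. The boxes are taken disjoint and free of junctions of other constraints. Only finitely many junctions lie outside them.

The vector $\theta$ of shooting parameters consists of the initial costate $p_0$ and the unknowns listed below. Start from $(y^0,p_0)$ and integrate $\dot w=F^I(w)$, with the sets $I$ of the reference extremal. Let $w^-$ denote the value reached at a junction or a box. The functions $\gamma_j$ are those of the constraint concerned, with $I$ the set of the other active constraints.

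1. **Touch point.** The unknowns are its time and $\nu$. The residuals are $\gamma_0(w^-)$ and $\gamma_1(w^-)$. Continue from $w^-+\nu Y_0$.

2. **Isolated entry.** The unknowns are its time and $\nu^1,\dots,\nu^q$. The residuals are $\gamma_0,\dots,\gamma_{q-1}$ and $\gamma_{k_\tau-1}$ at $w^-$. Continue from $w^-+\sum_j\nu^jY_{j-1}$.

3. **Isolated exit.** The unknown is its time, and the residual is $\gamma_{k_\tau-1}(w^-)$. Continue from $w^-$.

4. **Chattering entry.** The unknowns are $c=(t_*,\xi)$, $b$, $\nu$ and $\nu^1,\dots,\nu^q$. Integrate up to $t_0(c,b)$. The residual is $w^-+\nu Y_0-W(c,b)\in\mathbb R^{2n}$. Continue at time $t_*$ from $w_*(\xi)+\sum_j\nu^jY_{j-1}$.

5. **Chattering exit.** The unknowns are $t_*$, $b$ and $\nu$. Integrate up to $t_*$. The residuals are $\gamma_q,\dots,\gamma_{d-1}$ at $w^-$. Put $c:=(t_*,\xi(w^-))$, and continue at time $t_0(c,b)$ from $W(c,b)+\nu Y_0$.

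The last residual is $p_T-\phi'(y_T)$. We denote by $\mathcal F(\theta)$ the vector of all residuals. We write $\mathcal F_N(\theta)$ when (8) is used at depth $N$, so that $\mathcal F=\mathcal F_\infty$. For finite $N$, the evaluation of $\mathcal F_N$ involves finitely many arcs.

By Section 3, the reference extremal defines a zero $\bar\theta$ of $\mathcal F$, and $\mathcal F$ is of class $C^\infty$ near $\bar\theta$.

Items 1-3 have as many residuals as unknowns. Item 4 has $2n-q+V_\tau+3$ unknowns for $2n$ residuals, and item 5 has $V_\tau+3$ unknowns for $q$ residuals. So the system is square when all chattering junctions are principal. If there is no chattering and $k_\tau=q_i+1$ at all entries and exits, $\mathcal F$ is the mapping (123) of BH.

### 4.2. The tangent quadratic cost

For $v\in L^2(0,T;\mathbb R^m)$, let $z$ solve $\dot z=f_uv+f_yz$, $z_0=0$. Let $\mathcal K$ be the space of those $v$ such that, for each $i$, $g_i'(\bar y_t)z_t=0$ on the boundary arcs and at the touch points of constraint $i$.

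Following Bonnans and Hermant (2009a) and BH, set

$$\mathcal J(v):=\int_0^TH_{(u,y)^2}(v,z)^2dt+\phi''(z_T,z_T)+\sum_i\int_0^Tg_i''(z,z)\,d\bar\eta_i+\sum_{\rm touch}\nu_\tau\frac{(g_{i,y}^{(1)}z_\tau)^2}{|g_i^{(2)}(\bar u_\tau,\bar y_\tau)|}.\tag{9}$$

**Lemma 6.** *The quadratic form $\mathcal J$ is bounded on $\mathcal K$. The sum of its first three terms equals*

$$\int_0^TH^q_{(u,y)^2}(v,z)^2dt+\phi''(z_T,z_T)+\sum_{\rm entries}\sum_{j=1}^{q_i}\nu_\tau^jg_{i,yy}^{(j-1)}(z_\tau,z_\tau)+\sum_{\rm touch}\nu_\tau g_i''(z_\tau,z_\tau).\tag{10}$$

*Proof.* The function $\chi:=g_i'(\bar y)z$ satisfies

$$\chi^{(j)}=g_{i,y}^{(j)}z\quad(j<q_i),\qquad\chi^{(q_i)}=G_i'(v,z).\tag{11}$$

In a box, $\chi$ vanishes at $t_k,\dots,t_{k+q-1}$. By Rolle's theorem and the Cauchy-Schwarz inequality, $\chi'(t_k)^2$ is at most $C\rho_k^{2q-3}$ times the integral of $|\chi^{(q)}|^2$ between $t_k$ and $t_{k+q-1}$. By Lemma 4 and its proof, $\nu_{t_k}=O(\rho_k)$ and $|g_i^{(2)}|\ge C^{-1}\rho_k^{2q-2}$ at $t_k$. The intervals have bounded overlap, so the series in (9) is $O(\|v\|_2^2)$.

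Along any trajectory $(u,y)$, Taylor's formula on a boundary arc $[\tau_1,\tau_2]$ of the reference extremal gives

$$\int_{[\tau_1,\tau_2]}g_i(y)\,d\bar\eta_i=\sum_j\nu_{\tau_1}^jg_i^{(j-1)}(y_{\tau_1})+\int_{\tau_1}^{\tau_2}\bar\eta_i^q\,G_i(u,y)\,dt .$$

Thus the classical and alternative Lagrangians are the same function of $u\in L^\infty$. Its Hessian at $\bar u$, computed with $\bar p$, is the sum of the first three terms of (9). Computed with $\bar p^q$, it is (10). The identity extends to $L^2$ by density. ∎

We also write $\mathcal J(v,\tilde v)$ for the associated bilinear form. We say that $\mathcal J$ is *nondegenerate* if $v=0$ is the only $v\in\mathcal K$ with $\mathcal J(v,\cdot)=0$ on $\mathcal K$. The space $\mathcal K$ lies in the critical cone, so the sufficient condition (86) of BH implies nondegeneracy.

## 5. Well-posedness of the shooting algorithm

We first linearize the shooting trajectory, allowing for an extra impulse on the costate. Let $s$ be a time in an arc outside the boxes, and let $\omega$ be a row vector. Let $\mathcal F(\theta,\varepsilon)$ be the mapping obtained by adding $\varepsilon\omega$ to the costate at time $s$.

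Differentiate at $(\bar\theta,0)$ in a direction $(\delta\theta,1)$. On every arc, including those in the boxes, denote by $\delta w=(z,\pi)$, $v$ and $\delta\eta$ the derivatives of $w$, $u$ and $\eta$ at fixed time. Denote by $\sigma_\tau$ the derivative of the junction time $\tau$.

**Lemma 7.** *Assume that the derivative of $\mathcal F$ in the direction $(\delta\theta,1)$ is zero. Then $z$ is continuous and $v\in\mathcal K$. The function $\pi$ is continuous at exit points. With $\nu^0_\tau:=0$, we have*

$$-[\pi_\tau]=\sum_{j=1}^{q}\Big(\nu_\tau^jz_\tau^\top g_{yy}^{(j-1)}+(\delta\nu_\tau^j+\sigma_\tau\nu_\tau^{j-1})\,g_y^{(j-1)}\Big)\quad\text{at entry points},\tag{12}$$

$$-[\pi_\tau]=\nu_\tau z_\tau^\top g''+\delta\nu_\tau\,g'+\sigma_\tau\nu_\tau g_y^{(1)},\qquad\sigma_\tau=-\frac{g_y^{(1)}z_\tau}{g^{(2)}}\quad\text{at touch points}.\tag{13}$$

*Moreover, for all $\tilde v\in\mathcal K$ with linearized state $\tilde z$,*

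$$\mathcal J(v,\tilde v)=\omega\,\tilde z_s.\tag{14}$$

*Proof.* a) Let $\Delta w_\tau^\pm$ be the derivatives of the one-sided values of $w$ at the moving junction time. At the end of an arc,

$$\Delta w^\pm_\tau=\delta w_\tau^\pm+\sigma_\tau\dot{\bar w}_\tau^\pm.\tag{15}$$

In a box, the end values of $w$ on the $k$th arc are smooth functions of $(c_k,\zeta_k)$, equal to $w_*(\xi_k)$ when $\rho_k=0$. By Lemma 5(i), $\sigma_{t_k}\to\sigma_\tau$, and $\Delta w_{t_k}^\pm$ tends to the derivative $\Delta w_*$ of $w_*(\xi)$.

On these shrinking arcs, $\delta w$ solves a linear equation with bounded coefficients. So $\delta w$ is bounded and has a limit at $\tau$. Relation (15) therefore also holds on the chattering side of $\tau$, with $\Delta w_*$ on the left and $\dot{\bar w}=F^I(\bar w_*)$.

b) The state components of $w$ match to first order at every junction, and $\bar u$ is continuous. So (15) shows that $z$ is continuous.

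At any entry point, $\gamma_0,\dots,\gamma_{q-1}$ vanish to first order, that is, $g_y^{(j)}z_\tau=0$ for $j<q$. Along the boundary arc, $G_i'(v,z)=0$. By (11), $g_y^{(j)}z=0$ on the whole boundary arc, for all $j<q$.

This also justifies the matching at a chattering exit. There $\Delta w_\tau^-$ annihilates $\gamma_j'$ for $j<q$, by what precedes. It annihilates $\gamma_j'$ for $q\le j<d$, by the linearized residual. Its $\xi$ component is that of $\Delta w_*$, by construction. Hence $\Delta w_\tau^-=\Delta w_*$.

At a touch point, the linearized conditions $\gamma_0=\gamma_1=0$ give $g'z_\tau=0$ and the formula for $\sigma_\tau$. Thus $v\in\mathcal K$.

c) At an entry point, differentiate the jump relation and use (15):

$$-[\pi_\tau]=\sum_j\Big(\delta\nu_\tau^jg_y^{(j-1)}+\nu_\tau^j(z_\tau+\sigma_\tau f)^\top g_{yy}^{(j-1)}\Big)-\sigma_\tau[H_y^q].$$

By Section 2.2,

$$[H_y^q]=-\sum_j\nu_\tau^jg_y^{(j-1)}f_y+\nu_\tau^qG_{i,y}.$$

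With (3), this gives (12). At a touch point, $[H_y^q]=-\nu_\tau g'f_y$, and the same computation gives (13). At an exit point, neither $\bar p^q$ nor $H_y^q$ jumps, so $[\pi_\tau]=0$.

d) On each arc, the linearized equations give

$$\frac{d}{dt}(\pi\tilde z)=-H^q_{(u,y)^2}\big((v,z),(\tilde v,\tilde z)\big)-\delta\eta\,G'(\tilde v,\tilde z).$$

The last term vanishes by (11), because $\tilde v\in\mathcal K$. Integrate over all arcs, which is legitimate by the limits in a). Use $\tilde z_0=0$, $\pi_T=z_T^\top\phi''$, the jump $\omega$ at time $s$, and (12)-(13).

The terms containing $g_y^{(j-1)}\tilde z_\tau$ at entry points, or $g'\tilde z_\tau$ at touch points, vanish. The remaining terms give (14), by Lemma 6. ∎

We can now state the main theorem. A dagger denotes the Moore-Penrose inverse.

**Theorem 1.** *Let the extremal satisfy (H1)-(H3), the orders $q_i$ being arbitrary, and let the boxes be short enough.*

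*(i) If $\mathcal J$ is nondegenerate, then $D\mathcal F(\bar\theta)$ is injective.*

*(ii) Assume that every chattering junction is principal. This holds in particular if there is none, or if only third-order constraints chatter. Then $D\mathcal F(\bar\theta)$ is square, and it is invertible if and only if $\mathcal J$ is nondegenerate.*

*(iii) If $\mathcal J$ is nondegenerate, there exist $C$, $N_0$, $\vartheta\in(0,1)$ and a neighborhood of $\bar\theta$ with the following property. For $\theta$ in this neighborhood and $N_0\le N\le\infty$, the matrix $D\mathcal F_N(\theta)$ is injective, and*

$$\theta^+:=\theta-D\mathcal F_N(\theta)^\dagger\mathcal F_N(\theta)\quad\text{satisfies}\quad|\theta^+-\bar\theta|\le C\big(|\theta-\bar\theta|^2+\vartheta^{N/2}\big).\tag{16}$$

*Proof.* (i) Let $D\mathcal F(\bar\theta)\delta\theta=0$. Lemma 7 with $\omega=0$ gives $\mathcal J(v,\cdot)=0$ on $\mathcal K$. Hence $v=0$ and $z=0$.

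Consider an arc adjacent to a junction of constraint $i$, on which this constraint is inactive. The $j$th time derivative of $g_i'(\bar y)z$ is $\gamma_j'(\bar w)\delta w$. Therefore

$$\gamma_j'(\bar w)\,\delta w=0\quad\text{for all }j.\tag{17}$$

By continuity, (17) also holds at the ends of the arc, and on the chattering side of a chattering junction.

*The junction times do not move.* At touch points, $\sigma_\tau=0$ by (13). At chattering junctions, $\sigma_\tau=\lim_k\sigma_{t_k}=0$. At an isolated entry or exit, the linearized residual and (17) give $\sigma_\tau\gamma_{k_\tau}(\bar w)=0$. Hence $\sigma_\tau=0$, by the definition of $k_\tau$.

*The other parameters do not move.* We have $\delta w_T=0$, and we propagate $\delta w=0$ backwards in time. It propagates along an arc by uniqueness for linear equations, and across an exit point by continuity.

At an entry or touch point with $\delta w_\tau^+=0$, (12) or (13) expresses $\delta w_\tau^-$ as a combination of $Y_0,\dots,Y_{q-1}$. The coefficients are, up to sign, the variations of the jump parameters. By (17) and (C1), they all vanish, and so $\delta w_\tau^-=0$.

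Inside a box, we use the chart (C3). By (17), $\delta\mathbf x=0$. The function $\delta\xi$ is continuous across the $t_k$, because $\xi$ is invariant under the jumps and $\sigma_{t_k}=0$. It solves $\delta\dot\xi=\Psi_\xi\,\delta\xi$, whose coefficients are bounded, and it vanishes at the right end of the box. Hence $\delta w=0$ throughout the box.

The parameter $c$ is a smooth function of $(t_*,w_*)$. By (6), $b$ is a smooth function of $W$, since $\rho_0>0$. So $\delta c=0$ and $\delta b=0$.

After finitely many steps we reach $\delta p_0=0$. Hence $\delta\theta=0$.

(ii) The case of third-order constraints follows from Lemma 2(ii)-(iii). The Jacobian is square by Section 4.1, so sufficiency follows from (i).

Conversely, let $D\mathcal F(\bar\theta)$ be invertible, and let $\tilde v\in\mathcal K$ satisfy $\mathcal J(\cdot,\tilde v)=0$ on $\mathcal K$. For every $s$ and $\omega$, some $\delta\theta$ satisfies the hypothesis of Lemma 7. By (14), $\omega\tilde z_s=0$. Thus $\tilde z$ vanishes outside the boxes.

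Let $L$ be the total length of the boxes. Then $\|\tilde z\|_\infty\le C\sqrt L\,\|\tilde v\|_2$. The series in (9) is nonnegative, so (H1) gives

$$0=\mathcal J(\tilde v)\ge(\alpha_0-C'\sqrt L)\,\|\tilde v\|_2^2 ,$$

where $C'$ does not depend on the boxes. For small $L$, this forces $\tilde v=0$.

(iii) By Lemma 5, for large $N$ the maps $\mathcal F_N$ are defined on a fixed ball around $\bar\theta$. They are bounded in $C^2$ uniformly in $N$, and $\mathcal F_N-\mathcal F=O(\vartheta^{N/2})$ uniformly on the ball. It follows that $D\mathcal F_N\to D\mathcal F$ uniformly on a smaller ball.

By (i), for large $N$ and $\theta$ near $\bar\theta$, the matrices $D\mathcal F_N(\theta)$ are injective and their Moore-Penrose inverses are uniformly bounded. Finally,

$$\theta^+-\bar\theta=-D\mathcal F_N(\theta)^\dagger\big(\mathcal F_N(\theta)-D\mathcal F_N(\theta)(\theta-\bar\theta)\big).$$

The term in parentheses equals $\mathcal F_N(\bar\theta)+O(|\theta-\bar\theta|^2)$, and $\mathcal F_N(\bar\theta)=O(\vartheta^{N/2})$. This proves (16). ∎

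**Remark 1.** In case (ii), the iteration (16) is Newton's method. From a sufficiently close starting point, and with exact evaluation of $\mathcal F_N$, an accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ iterations. It suffices to take $N=O(\log(1/\varepsilon))$ touch points per box.

**Remark 2.** Hypothesis (H3) is an assumption on the structure of the extremal. We do not prove that every junction is of one of its two kinds. The structure, including the numbers $k_\tau$ and the ratios, is an input of the algorithm. At tangential or nonprincipal junctions, Theorem 1 does not assert that the structure survives a perturbation of the data.

## 6. Application: stability of boundary arcs of high order

At principal junctions, under strict complementarity, the structure does survive. We prove this for a scalar constraint.

**Corollary 1.** *Let $r=1$ and $q\ge3$, let (H1)-(H3) hold, and let $\mathcal J$ be nondegenerate. Assume that:*

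- *every end of a boundary arc is a principal chattering junction;*
- *every touch point has positive mass;*
- *on the boundary arcs, the density of $d\bar\eta$ is bounded below by a positive constant.*

*Let the data depend in a $C^\infty$ way on a finite-dimensional parameter $\varepsilon$, the order $q$ being preserved. Then, for small $\varepsilon$, the shooting equations have a unique solution near $\bar\theta$. It generates an extremal of the perturbed problem with the same structure. This solution and each junction time are $C^\infty$ functions of $\varepsilon$.*

*Proof.* Append $\varepsilon$ to $\xi$ as a constant variable. The constructions of Sections 3 and 4 are then smooth in $\varepsilon$. Theorem 1(ii) and the implicit function theorem give the solution and its smoothness. It remains to check the sign conditions.

In a box, each rescaled arc $\hat x$ is uniformly $C^2$ close to $X$ and has double zeros at its ends. By Lemma 2(i), it has the sign of $X$ between them. The jumps of $x^{(d-1)}$, divided by $\Phi_0\rho_k$, are uniformly close to $\alpha^+-\alpha^-\neq0$. So the constraint and the masses keep the signs that they have on the reference extremal.

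Outside the boxes and boundary arcs, the same conclusion follows by continuity, since the finitely many touch points are reducible and have positive mass.

Now consider a boundary arc, and take $I=\emptyset$ in Section 2.3. In the interior of this arc, $\bar\eta$ is smooth by (2) and Section 2.2. The classical pair $(\bar y,\bar p)$ solves $\dot w=F^\emptyset+\dot{\bar\eta}\,Y_0$. Differentiating $\gamma_0=0$ repeatedly and using Lemma 1, we find that it lies in $\Sigma:=\{\mathbf x=0\}$, and that

$$\dot{\bar\eta}=\mu(w):=(-1)^q\gamma_d(w)/a(w).$$

By Lemma 4 and (C2), $d\bar\eta$ has no atom at the ends of the boundary arc. The field $F^\emptyset+\mu Y_0$ is tangent to $\Sigma$.

For the perturbed problem, the shooting trajectory reaches the exit time at a point of $\Sigma$. Let $\tilde w$ be the integral curve of $F^\emptyset+\mu Y_0$ ending at that point. It is close to the reference classical pair, so $\mu(\tilde w)>0$.

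Apply the transformation (2) to $\tilde w$ and the measure $\mu(\tilde w)\,dt$. The result solves $\dot w=F^{\{1\}}(w)$ and has the same exit value as the shooting trajectory. The two therefore coincide on the boundary arc.

At the entry time, $\tilde w$ and $w_*(\xi)$ are thus two nearby points of $\Sigma$ that differ by a combination of $Y_0,\dots,Y_{q-1}$. By (C1) they are equal. So $\tilde w$ joins the two adjacent boxes continuously, and we obtain an extremal. ∎

**Example.** The hypotheses of Corollary 1 can be met for every $q\ge3$. Consider the problem

$$\min\int_0^T\big(\tfrac12u^2+y_1\big)dt+\phi(y_T);\qquad\dot y_j=y_{j+1}\ \ (j<q),\quad\dot y_q=u;\qquad-y_1\le0 .$$

Let $X$ be a principal profile, with ratio $\kappa$, extended by $X(0)=0$. Choose $0<\tau_1<\tau_2<T$ such that neither $\tau_1$ nor $T-\tau_2$ is a knot, and set

$$\bar y_{1,t}:=(-1)^{q-1}X\big(\operatorname{dist}(t,[\tau_1,\tau_2])\big),\qquad\bar p_j:=(-1)^{q-j+1}\bar y_1^{(2q-j)} .$$

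Take $y^0:=\bar y_0$ and $\phi(y):=\bar p_Ty$. By Lemma 2, $\bar y_1\ge0$.

The costate equation holds with $d\bar\eta=dt+d\bar p_1$. This measure is the Lebesgue measure on $[\tau_1,\tau_2]$, plus the positive masses $(\alpha^--\alpha^+)\kappa^k$ at the touch points at distance $\kappa^k$ from that interval. Hypotheses (H1)-(H3) hold, and $\mathcal J(v)\ge\|v\|_2^2$.

Hence, for every $q\ge3$, there are problems with a boundary arc of order $q$ for which the shooting algorithm is well-posed. This arc persists under small smooth perturbations that preserve the order.
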